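# Semialgebraic Convex Multiplicative Programs with at Most Four Factors Have Linear Approximations of Polylogarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a product of $q$ positive convex functions over a compact convex set amounts to a *master problem* over a convex set $D\subset\mathbb R^q$. We ask how many linear inequalities, with auxiliary variables, are needed to reproduce $D$ to relative accuracy $\varepsilon$. For semialgebraic data and $q\le4$ we prove that $(\log 1/\varepsilon)^C$ inequalities suffice, where $C$ depends on the problem. No smoothness or curvature is assumed. The number four is best possible: a problem with five affine factors over a spectrahedron needs at least $c\,\varepsilon^{-1/4}$ inequalities. Consequently, all compact convex semialgebraic sets in $\mathbb R^q$ have lifted polyhedral approximations of polylogarithmic size if and only if $q\le4$.

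**Key words.** Multiplicative programming, outer approximation, extended formulation, nonnegative rank, semialgebraic set.

## 1. Introduction

We study the minimization of a product of $q$ convex functions over a compact convex set. Thoai (1991) reduced this problem to a master problem whose feasible set $D$ lies in the space of the $q$ factor values. He solved the linear case first. He then treated the convex case through a sequence of linear cases, enclosing $D$ in projections of higher-dimensional polyhedra. This raises a basic question: how large must a linear problem be in order to replace a convex one to accuracy $\varepsilon$?

Without auxiliary variables, a positively curved piece of the boundary of $D$ already requires order $\varepsilon^{-(q-1)/2}$ inequalities (cf. Bronstein (2008)). Projections can do much better. Ben-Tal and Nemirovski (2001) approximated second-order cones with a number of inequalities logarithmic in $1/\varepsilon$. Scheiderer (2021, 2025) found second-order cone representations for all closed convex semialgebraic sets in the plane, and for compact ones with Nash-smooth boundary of strictly positive curvature in any dimension. Bogomolov *et al.* (2015) gave formulations of polylogarithmic size for the standard cyclic polytopes of fixed dimension.

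Second-order cones cannot settle the general question. They fail to represent the cone of $3\times3$ semidefinite matrices (Fawzi (2019)), and even some convex semialgebraic bodies in $\mathbb R^4$ (Averkov (2019)). The lower bounds for polyhedral approximation in Braun *et al.* (2015) and Fawzi (2021) concern growing dimension. We know of no earlier polylogarithmic bound for general convex semialgebraic sets in dimension three or four.

This article determines the number of factors up to which such a bound always holds. For semialgebraic data and $q\le4$, polylogarithmically many inequalities suffice, with an exponent depending on the problem. For $q=5$ a power of $1/\varepsilon$ can be necessary. The upper bound, which is our main result, has two ingredients:

(a) In dimension four, the pairs formed by a boundary point and a nearly tight supporting hyperplane can be located by a bounded number of one-dimensional comparisons.

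(b) Such comparisons at different tolerances can be joined into one nonnegative factorization, in such a way that their costs add rather than multiply.

In (b) we use the factorization principle of Yannakakis (1991) and a link between formula size and nonnegative rank due to Hrubeš (2012). Letting distant cells share auxiliary variables is an idea used at a single scale by Shitov (2014) and Kwan *et al.* (2022).

The results concern the number of inequalities only. We claim no running time, and linear multiplicative programming is itself NP-hard (Matsui (1996)).

Section 2 states the theorems and reduces the upper bound to a factorization problem. Section 3 carries out (b), and Sections 4 and 5 carry out (a). Five or more factors are treated in Section 6.

## 2. The Master Problem

Consider the problem

$$(MP)\qquad \min\Big\{\prod_{i=1}^q f_i(x):x\in X\Big\},$$

where $X\subset\mathbb R^n$ is nonempty, compact, convex and semialgebraic, and the $f_i$ are positive, continuous, convex and semialgebraic on $X$. Its master problem is $\min\{\prod y_i:y\in D\}$, where

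$$D=\{y\in\mathbb R^q:(\exists x\in X)\ f_i(x)\le y_i,\ i=1,\dots,q\}.$$

A *linear model of accuracy $\varepsilon$ and size $N$* is a system of $N$ linear inequalities in $y$ and auxiliary variables whose projection $\tilde D$ on the $y$-space satisfies

$$D\subset\tilde D\subset(1+\varepsilon)^{-1}D .$$

Minimizing $\prod y_i$ over $\tilde D$ is a linear multiplicative program. If $\tilde y$ solves it, then some $x\in X$ satisfies $f(x)\le(1+\varepsilon)\tilde y$, and every such $x$ solves $(MP)$ within the factor $(1+\varepsilon)^q$.

THEOREM 1. *For every problem $(MP)$ with $q\le4$ there is a constant $C$ such that, for all $0<\varepsilon\le1/4$, it has a linear model of accuracy $\varepsilon$ and size at most $(\log_2 1/\varepsilon)^C$.*

THEOREM 2. *For every $q\ge5$ there are a problem $(MP)$ with affine factors and a constant $c>0$ such that each linear model of accuracy $\varepsilon\le1$ has size at least $c\,\varepsilon^{-1/4}$.*

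Until the end of Section 5 we assume $q=4$, adding constant factors if necessary. We take $\varepsilon$ to be a sufficiently small power of two and put $L=\log_2(1/\varepsilon)$. The letters $C,c$ denote positive constants that depend only on the problem and may change from line to line.

A set or function is called *definable* if it is described by a first-order formula over the reals that has rational coefficients and does not depend on $\varepsilon$. The formula may have parameters, such as $\varepsilon$ itself. The parameters entering Section 3 will be dyadic rationals with at most $CL$ binary digits. We use the following standard facts (cf. Bochnak *et al.* (1998), van den Dries (1998)).

- Definable sets are semialgebraic, and a definable family of nonempty sets has a definable selection.
- In a definable family, each subset of the line is a union of at most $C$ intervals, possibly degenerate.
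- In a definable family, each function of one variable is continuous, monotone and algebraic of degree at most $C$ on each of at most $C$ intervals covering its domain.

These constants depend on the formula and not on the values of its parameters.

Let $e=(1,1,1,1)$ and $\psi(v)=\min\{t:(v,0)+te\in D\}$ for $v\in\mathbb R^3$. The function $\psi$ is convex, $1$-Lipschitz and semialgebraic. Fix a cube $B=[-R,R]^3$, $R\ge2$, containing $(f_i(x)-f_4(x))_{i\le3}$ for all $x\in X$.

We first remove irrational coefficients. Treating the coefficients as variables, write $\psi=\psi_{\theta^*}$ in a family $(\psi_\theta)_{\theta\in\Theta}$ of convex $1$-Lipschitz functions that is semialgebraic over $\mathbb Q$. Choose $\Theta\ni\theta^*$ of least dimension. For rational $v$, the map $\theta\mapsto\psi_\theta(v)$ is continuous outside a $\mathbb Q$-semialgebraic set of smaller dimension, hence at $\theta^*$. By equicontinuity,

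$$\sup\{|\psi_\theta(v)-\psi(v)|:v\in B,\ \theta\in\Theta,\ |\theta-\theta^*|\le2r\}$$

tends to zero with $r$. Being semialgebraic in $r$, it is at most $r^c$ for small $r$. Take $r=\varepsilon^C$ and a dyadic vector $\tilde\theta$ with $CL$ digits within $r$ of $\theta^*$. Select $\theta\in\Theta$ within $r$ of $\tilde\theta$ definably. Then

$$\varphi(v)=\min_u\Big\{\psi_\theta(u)+\frac{|u-v|^2}{2\varepsilon}\Big\}+\frac\varepsilon2|v|^2$$

is definable, and $|\varphi-\psi|\le C\varepsilon$ on $B$. Both $\varphi$ and its conjugate $\varphi^*$ are $(\varepsilon/2)$-strongly convex with $(2/\varepsilon)$-Lipschitz gradients, and $\nabla\varphi(B)\subset B$. The *slack function* is

$$s(v,p)=\varphi(v)+\varphi^*(p)-\langle v,p\rangle\ge0,\qquad v,p\in\mathbb R^3 .$$

It is linear in $\hat v=(1,v,\varphi(v))\in\mathbb R^5$, and $s\le\varepsilon^{-2}$ on $B\times B$.

For functions of $(v,p)$ on a product set, write $F\succeq G$ if $F-G$ is a sum of at most $L^C$ products $g(v)h(p)$ with $g,h\ge0$. With a uniform exponent, up to $L^C$ such relations may be added, and a relation may be checked separately on $L^C$ product sets forming a partition. If $F_1\succeq\pm G_1$ and $F_2\succeq\pm G_2$, then

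$$F_1F_2\succeq\pm G_1G_2, \tag{2.1}$$

because $2(F_1F_2+G_1G_2)=(F_1+G_1)(F_2+G_2)+(F_1-G_1)(F_2-G_2)$.

PROPOSITION 1. *If $s+C\varepsilon\succeq0$ on $B\times B$ for all small $\varepsilon$, then Theorem 1 holds.*

*Proof.* Write $s+C\varepsilon=\sum_i g_i(v)h_i(p)$. Let $E$ be the set of $(v,t)\in B\times\mathbb R$ for which some $w\ge0$ satisfies

$$t+\varphi^*(p)-\langle v,p\rangle+C\varepsilon=\sum_iw_ih_i(p)\quad\text{for all }p\in B .$$

These equations define an affine subspace. The set $E$ contains the graph of $\varphi$ over $B$, and taking $p=\nabla\varphi(v)$ shows that $t\ge\varphi(v)-C\varepsilon$ on $E$. Hence, for a suitable constant $C'$,

$$\tilde D=\{(v,0)+(t-C'\varepsilon)e:(v,t)\in E\}+\mathbb R^4_+$$

satisfies $D\subset\tilde D\subset D-C\varepsilon e$. Since $y\ge ce$ on $D$, the last set lies in $(1+C\varepsilon)^{-1}D$. As $\tilde D$ has interior points, the equations can be removed by eliminating auxiliary variables. It remains to rescale $\varepsilon$. □

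## 3. The Basic Construction

A *label* is a vector of bounded length whose entries are dyadic rationals, written in a fixed two's complement format with at most $\ell=CL$ digits in all. We take $\ell\ge3L$. The number of digits in which labels $a,b$ differ is denoted by $\operatorname{Ham}(a,b)$. If $a$ depends only on $v$ and $b$ only on $p$, then $\ell\succeq\operatorname{Ham}(a,b)\succeq0$.

PROPOSITION 2. *Let $a=a(v)$ and $b=b(p)$ be labels, and let $F$ be a definable function with $|F|\le2^{CL}$.*

(a) *Each binary digit $\chi$ of $\lfloor F\rfloor$ satisfies $\operatorname{Ham}(a,b)\succeq|\chi(a)-\chi(b)|$. In particular, $\operatorname{Ham}(a,b)\succeq1$ on a product set on which a definable predicate distinguishes $a$ from $b$.*

(b) *If $|F|\le2$, then $8\operatorname{Ham}(a,b)+2^{-\ell}\succeq\pm(F(a)-F(b))$.*

*Proof.* (a) The number $F(a)$ is a root of one of the nonzero polynomials obtained by substituting $a$ into a quantifier-free description of the graph of $F$. Jeřábek (2012) proved that the roots of rational polynomials of fixed degree can be approximated to any given number of digits by threshold circuits of constant depth and polynomial size. Such circuits can be simulated by Boolean circuits of fan-in two and logarithmic depth.

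This gives boundedly many candidates for $\lfloor F(a)\rfloor$. By quantifier elimination, each is tested by boundedly many additions, multiplications and comparisons, again in logarithmic depth. Thus $\chi$ has a Boolean formula with at most $L^C$ leaves.

By Karchmer and Wigderson (1990), a formula with $S$ leaves partitions $\chi^{-1}(1)\times\chi^{-1}(0)$ into at most $S$ product sets, on each of which $a$ and $b$ differ in a fixed digit $i$. There, as observed by Hrubeš (2012),

$$\operatorname{Ham}(a,b)-1=\sum_{j\ne i}\big(a_j(1-b_j)+(1-a_j)b_j\big),$$

where $a_j,b_j$ denote digits. The set $\chi^{-1}(0)\times\chi^{-1}(1)$ is treated in the same way, and where $\chi(a)=\chi(b)$ the claim is immediate.

(b) Expand $F+2$ in binary down to the place $2^{-\ell}$ and apply (a) to each digit. The place values sum to less than $8$, and the remainder lies in $[0,2^{-\ell})$. □

We also need local coordinates. Given a nonempty set $V\subset B$, choose points $z_i\in V$ such that the $\hat z_i$ form a basis of the span of $\{\hat v:v\in V\}$ whose volume is at least half the supremum. By Cramer's rule, after padding with zero coefficients,

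$$\hat v=\sum_{i=1}^5\zeta_i(v)\hat z_i,\qquad|\zeta_i(v)|\le2,\qquad\sum_i\zeta_i(v)=1\qquad(v\in V), \tag{3.1}$$

where the $\zeta_i$ are linear in $\hat v$. For a definable family $V(a)$ we select $z_i(a)$ and $\zeta_i(v,a)$ definably.

Now let $\delta>0$, and call a pair $(v,p)$ *near* if $s(v,p)\le\delta$. We subdivide $B\times B$ in a bounded number of steps. Each step has definable functions $g(v,a)$ and $h(p,a)$, where $a$ is the label produced by the earlier steps. It is of one of two types.

- A *scale step* appends to $a$ the largest powers of two not exceeding $g$ and $h$. Here $g,h$ are cut off to lie in $[\varepsilon^C,\varepsilon^{-C}]$.
- A *position step* appends $\lfloor g\rfloor$ and $\lfloor h\rfloor$. Here $g,h$ are cut off to lie in $[-\varepsilon^{-C},\varepsilon^{-C}]$.

For a complete or partial label $a$, let $V(a)$ be the set of $v\in B$ consistent with its $g$-entries, and $P(a)$ the set of $p\in B$ consistent with its $h$-entries. These are definable families. The pairs with label $a$ form the *rectangle* $V(a)\times P(a)$. We speak of a *subdivision of level $\delta$* if the following two conditions hold.

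(S1) In each position step, $|g-h|\le L^C$ for every near pair of the current rectangle.

(S2) On each final rectangle that contains a near pair, $s\le L^C\delta$.

PROPOSITION 3. *Suppose that one definable scheme gives a subdivision of level $\delta$ for every power of two $\delta\in[\varepsilon,\varepsilon^{-5/2}]$. Then $s+C\varepsilon\succeq0$ on $B\times B$.*

*Proof.* Let the scheme have $m-5$ steps. Put $G=1000(1+\ell)^m$, let $\Lambda$ be the least power of two exceeding $4(10+G\ell)$, and set

$$\delta_k=\Lambda^{1-k}\varepsilon^{-2}.$$

We use the levels $\delta_0,\dots,\delta_n$, where $n\le CL$ is the first index with $\delta_{n+1}\le\varepsilon$.

To the subdivision of level $\delta_k$ add five position steps, with $g=M\zeta_i(v,a)$ and $h=Ms(z_i(a),p)/\delta_k$, where $a$ is the label after $m-5$ steps. For $M\le L^C$ these satisfy (S1), by (S2). By (3.1), taking $M$ to be a large power of $L$ ensures that

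$$s\text{ varies by at most }\delta_{k+2}/100\text{ on each final rectangle containing a near pair.} \tag{3.2}$$

The numbers $m$ and $\ell$ do not depend on this choice. Call a complete label of level $\delta_k$ *alive* if its rectangle is nonempty and $s\le\delta_{k+1}$ on it.

*Compressing the labels.* Let $K\le L^C$ be an integer bound in (S1), and let $Q$ be the least power of two exceeding $6K+4$. For each pair $(v,p)$ we build two labels $a,b$ step by step, evaluating $g$ at $(v,a)$ and $h$ at $(p,b)$.

In a scale step both powers of two are *announced* and appended to both labels. In a position step only the residues of $n_1=\lfloor g\rfloor$ and $n_2=\lfloor h\rfloor$ modulo $Q$ are announced. If $d\in(-Q/2,Q/2]$ is congruent to $n_2-n_1$, we append $(n_1,n_1+d)$ to $a$ and $(n_2-d,n_2)$ to $b$.

The announcements partition $B\times B$ into at most $L^C$ product sets. On each of them $a$ depends only on $v$, and $b$ only on $p$. We always have $v\in V(a)$ and $p\in P(b)$. For a near pair, (S1) gives $a=b$.

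*The potential.* If both labels of level $\delta_k$ are alive, put

$$\Psi_k=\sum_i\zeta_i(v,a)\,s(z_i(b),p),\qquad\Phi_k=\Psi_k+G\delta_{k+1}\operatorname{Ham}(a,b).$$

Otherwise put $\Phi_k=\delta_{k+1}/4$. By (2.1) we have $10\delta_{k+1}\succeq\pm\Psi_k$, and therefore

$$\delta_k/4\succeq\Phi_k\succeq-10\delta_{k+1}. \tag{3.3}$$

Since $s\le\delta_1$ on $B\times B$, we have $\Phi_0=s$. We shall prove

$$\Phi_k+100\cdot2^{-\ell}\delta_{k+1}\succeq\Phi_{k+1}. \tag{3.4}$$

Summing over $k<n$ and using (3.3) then gives $s+210\varepsilon\succeq0$.

Fix the announcements at both levels. Denote the labels by $a,b$ at level $\delta_k$ and by $a',b'$ at level $\delta_{k+1}$. Where $a$ or $b$ is not alive, (3.4) follows from (3.3). So assume that both are alive.

Let $a^j$ consist of $a$ followed by the first $j$ steps of $a'$. Let $V(a^j)$ and $P(a^j)$ be the intersections of the corresponding sets of the two levels. Define $b^j$ likewise, and put $\Gamma_j=\operatorname{Ham}(a^j,b^j)$. We claim that

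$$(1+\ell)\Gamma_j\succeq\Gamma_{j+1}. \tag{3.5}$$

This is clear for a scale step, and also wherever $\Gamma_j\succeq1$. By Proposition 2(a), the latter holds where $P(a^j)$ or $V(b^j)$ is empty, since $P(b^j)$ and $V(a^j)$ are not.

It remains to consider a position step with all four sets nonempty. Let $F(a^j)$ be the infimum of its function $h$ over $P(a^j)$. As $a$ and $b$ are alive, all pairs in the rectangles of $a^j$ and $b^j$ are near at level $\delta_{k+1}$. Hence (S1) gives

$$n_1=\lfloor F(a^j)\rfloor+e_1,\qquad n_2=\lfloor F(b^j)\rfloor+e_2,\qquad|e_1|\le K+1,\quad|e_2|\le2K+1 .$$

Split further according to $e_1$ and $e_2$. This fixes the residues of $\lfloor F(a^j)\rfloor$ and $\lfloor F(b^j)\rfloor$ modulo $Q$. If they differ, Proposition 2(a) gives $\Gamma_j\succeq1$. If they agree, then $d=e_2-e_1$. In that case each label is extended by $(\lfloor F\rfloor+e_1,\lfloor F\rfloor+e_2)$, with $F$ evaluated at that label. Proposition 2(a), applied to the new digits, proves (3.5). It follows that

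$$\Phi_k\succeq\Psi_k+1000\,\delta_{k+1}\Gamma_m. \tag{3.6}$$

We now distinguish three cases.

CASE 1. $V(b^m)$ is empty, or exactly one of $a',b'$ is alive. Then $\Gamma_m\succeq1$ by Proposition 2(a), and (3.4) follows from (3.6) and (3.3).

CASE 2. $V(b^m)$ is nonempty and neither $a'$ nor $b'$ is alive. Put $u=z_1(b^m)$. The pair $(u,p)$ lies in the rectangles of both $b$ and $b'$. We have $s(u,p)>\delta_{k+2}/2$, since otherwise (3.2) would make $b'$ alive. By (3.1), (3.2) and (2.1),

$$\Psi_k=s(u,p)+\sum_i\zeta_i(v,a)\big(s(z_i(b),p)-s(u,p)\big)\succeq\frac{\delta_{k+2}}2-\frac{\delta_{k+2}}{10}\succeq\Phi_{k+1}.$$

CASE 3. $V(b^m)$ is nonempty and both $a',b'$ are alive. The definable functions $T_{ij}(a^m)=\zeta_i(z_j(a^m),a)$ are bounded by $2$. By (3.1),

$$\Psi_k-\sum_j\zeta_j(v,a^m)\,s(z_j(b^m),p)=\sum_{i,j}\zeta_j(v,a^m)\,s(z_i(b),p)\,\big(T_{ij}(a^m)-T_{ij}(b^m)\big).$$

The analogous identity holds for $\Psi_{k+1}$, with the same sum on the left. Subtract the two identities, and apply Proposition 2(b) and (2.1) to the fifty terms on the right. This yields

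$$\Psi_k+100\,\delta_{k+1}(8\Gamma_m+2^{-\ell})\succeq\Psi_{k+1}.$$

Also $\delta_{k+1}\Gamma_m\succeq G\delta_{k+2}\operatorname{Ham}(a',b')$. Together with (3.6), this proves (3.4). □

## 4. The Geometry of Four Factors

For $\varepsilon\le\beta\le\varepsilon^{-3}$ consider the compact convex sets

$$S_\beta(p)=\{u\in\mathbb R^3:s(u,p)\le\beta\},\qquad S^*_\beta(v)=\{p'\in\mathbb R^3:s(v,p')\le\beta\}.$$

By strong convexity their diameters are at most $4\varepsilon^{-2}$. The function $\sqrt s$ is $\varepsilon^{-1/2}$-Lipschitz in each argument. So if $s(v,p)\le\beta/2$, these sets contain the balls of radius $\varepsilon/4$ about $v$ and $p$, respectively.

Write $\bar p=(p_3,p_2)$, and let $W_\beta(v)$ be the image of $S^*_\beta(v)$ under this projection. Let $I_\beta(v)$ be the range of $p_3$ on $S_\beta^*(v)$, and $J_\beta(p)$ the range of $u_1$ on $S_\beta(p)$. The setting is symmetric under the exchange of $\varphi$ with $\varphi^*$ and of $(v_1,v_2,v_3)$ with $(p_3,p_2,p_1)$. For a parallelogram $\Pi$, we write $\lambda\Pi$ for its dilate about its center.

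PROPOSITION 4. *Let $\Pi\subset W_\beta(v)\cap W_\beta(v')$ and $\bar p\in\lambda\Pi$, where $\lambda\ge1$. If $v_1=v_1'$, then $|s(v,p)-s(v',p)|\le\lambda\beta$. If $v,v',p\in B$ and $|v_1-v_1'|\le\varepsilon^{10}$, the bound $3\lambda\beta$ holds.*

*Proof.* If $v_1=v_1'$, the difference $s(v,p)-s(v',p)$ is an affine function of $\bar p$. It is at most $\beta$ on $W_\beta(v)$ and at least $-\beta$ on $W_\beta(v')$. So its modulus is at most $\beta$ on $\Pi$ and at most $\lambda\beta$ on $\lambda\Pi$. In the second case there is an extra term $(v_1'-v_1)p_1$, whose modulus is at most $\beta$ on $B\cup S^*_\beta(v)\cup S^*_\beta(v')$. □

We next describe how to find a common parallelogram. Suppose that $[\tau-2r,\tau+2r]\subset I_\beta(v)$. Let $\omega$ be the length of the vertical chord of $W_\beta(v)$ at $\tau$, and $\nu$ the height of its midpoint. Let $\kappa$ be the slope of the segment joining the midpoints of the chords at $\tau\pm2r$. This segment crosses the chord at $\tau$, so convexity gives

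$$\begin{aligned}|\tau'-\tau|\le r/2,\quad|\pi-\nu-\kappa(\tau'-\tau)|\le\omega/4\quad&\Longrightarrow\quad(\tau',\pi)\in W_\beta(v),\\ |\tau'-\tau|\le2r,\quad(\tau',\pi)\in W_\beta(v)\quad&\Longrightarrow\quad|\pi-\nu-\kappa(\tau'-\tau)|\le3\omega/2 .\end{aligned}$$

Let $\mu$ be the largest power of two not exceeding $\omega$. We call $(\mu,\lfloor16\nu/\mu\rfloor,\lfloor8\kappa r/\mu\rfloor)$ the *profile* of $v$ at $(\tau,r)$. Put

$$\Pi(v)=\{(\tau',\pi):|\tau'-\tau|\le r/2,\ |\pi-\nu-\kappa(\tau'-\tau)|\le\mu/8\}.$$

The two implications show that every $v'$ with the same profile at $(\tau,r)$ satisfies

$$\Pi(v)\subset W_\beta(v')\cap\{|\tau'-\tau|\le2r\}\subset32\,\Pi(v). \tag{4.1}$$

The next proposition says that $p$ nearly determines $\nu$ and $\kappa$. This is where the dimension matters: once $u_1$ and $p_3$ are fixed, only one pair of conjugate coordinates remains.

PROPOSITION 5. *There is a definable function $\sigma=\sigma(p,t,\beta)$ with the following property. Suppose that $s(v,p)\le\beta/2$ and*

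$$|v_1-t|\le\rho,\quad[t-2\rho,t+2\rho]\subset J_\beta(p),\qquad|p_3-\tau|\le r,\quad[\tau-2r,\tau+2r]\subset I_\beta(v), \tag{4.2}$$

*where $\rho,r>0$. Then every $(\tau',\pi)\in W_\beta(v)$ with $|\tau'-\tau|\le2r$ satisfies $|\pi-p_2-\sigma(\tau'-p_3)|\le320\,\omega$. In particular,*

$$|\nu-p_2-\sigma(\tau-p_3)|\le C\mu,\qquad|\kappa-\sigma|\,r\le C\mu. \tag{4.3}$$

*Proof.* Select $u^+,u^-\in S_\beta(p)$ with first coordinate $t$ such that $w=u_2^+-u_2^-$ is maximal. Put $\sigma=-(u_3^+-u_3^-)/w$. The length of the vertical chord of a planar convex set is a concave function. Hence

$$\begin{aligned}|u_2-v_2|&\le2w&&\text{for }u\in S_\beta(p)\text{ with }u_1=v_1,\\|p_2'-p_2|&\le2\omega&&\text{for }p'\in S^*_\beta(v)\text{ with }p_3'=p_3.\end{aligned} \tag{4.4}$$

The function

$$F(u,p')=2\beta-\langle u-v,p'-p\rangle=2\beta+s(u,p')+s(v,p)-s(u,p)-s(v,p')$$

is affine in each argument and nonnegative on $S_\beta(p)\times S^*_\beta(v)$. By (4.4), it is at most $2\beta+4w\omega$ when $u_1=v_1$ and $p_3'=p_3$.

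By (4.2), each $u\in S_\beta(p)$ with $|u_1-t|\le2\rho$ has weight at least $1/4$ in some convex combination of points of $S_\beta(p)$ whose first coordinate is $v_1$. The symmetric statement holds for $p'\in S^*_\beta(v)$ with $|p_3'-\tau|\le2r$. For such $u,p'$ we thus have $0\le F\le32\beta+64w\omega$. Comparing $u^+$ with $u^-$ gives

$$|p_2'-p_2-\sigma(p_3'-p_3)|\le32\beta/w+64\omega .$$

It remains to show that $\beta\le8w\omega$. Put $d_2=\beta/(4w)$. On the plane $u_1=v_1$ we have

$$s(u,p)+\beta/2-d_2(u_2-v_2)\ge0 .$$

If $s(u,p)\le\beta$, this follows from (4.4). Otherwise apply (4.4) to $v+\lambda(u-v)$ with $\lambda=\beta/(2s(u,p))$.

Minimize the left side over $u_2,u_3$, and let $d_1$ be a subgradient at $v_1$ of the resulting finite convex function of $u_1$. With $d=(d_1,d_2,0)$ we obtain

$$s(v,p+d)=s(v,p)+\sup_u\{\langle d,u-v\rangle-s(u,p)\}\le\beta .$$

Now (4.4) gives $d_2\le2\omega$, as required. □

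We also need an inequality of Bernstein type for algebraic functions (cf. Roytwarf and Yomdin (1997)). We include a proof.

PROPOSITION 6. *For each curve $\gamma:T\to\mathbb R^3$, $T\subset\mathbb R$, of a definable family one can definably select a set $\Sigma\supset\partial T$ of at most $C$ real numbers with the following property. If $H\subset H_0\subset T$ are nondegenerate intervals and $\operatorname{dist}(H_0,\Sigma)\ge|H_0|/20$, then for all $p$,*

$$\sup_{t\in H_0}s(\gamma(t),p)\le\big(2|H_0|/|H|\big)^C\sup_{t\in H}s(\gamma(t),p).$$

*Proof.* The coordinates of $\hat\gamma$ are piecewise algebraic of bounded degree. Let $\Sigma$ consist of the endpoints of the pieces and the real parts of the branch points and poles.

Suppose that an interval $H'\subset T$ has distance at least $2|H'|$ from $\Sigma$. Then $s(\gamma(\cdot),p)$ extends holomorphically to the concentric disc of radius $2|H'|$. It is algebraic of bounded degree, so it is constant or takes each value at most $C$ times. We claim that its supremum on the tripled interval is at most $C$ times its supremum on $H'$.

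Otherwise there would be such functions $h_k$ on the disc $|z|<4$ with $\max_{[-3,3]}|h_k|=1$ and $\max_{[-1,1]}|h_k|\to0$. Along a subsequence, the points where $h_k\in\{1,2\}$ converge to a finite set. By Montel's theorem, a further subsequence converges locally uniformly outside this set, and the limit must be zero. The maximum principle extends the convergence to the whole disc, a contradiction.

Starting inside $H$, any point of $H_0$ is reached by at most $C\log(2|H_0|/|H|)$ applications of the claim. Finally, for an integer $C$ the stated property of $\Sigma$ is first-order, so $\Sigma$ can be selected definably. □

To use Proposition 5 we must know the order of magnitude of the distances from $p_3$ and $v_1$ to the ends of their intervals. There are about $L$ possible orders, too many to test in a bounded number of steps. We now reduce them to boundedly many candidates.

PROPOSITION 7. *Let $\varepsilon\le\delta\le\varepsilon^{-5/2}$ and $\Delta=L^{C_1}\delta$, where $C_1$ is a sufficiently large integer constant. Let $\alpha(v)$ be the left or the right endpoint of $I_\Delta(v)$. There are at most $C$ positive definable functions, each depending on $v$ alone or on $p$ alone, such that whenever $s(v,p)\le\delta$, the number $|p_3-\alpha(v)|$ is within a factor $C$ of one of them. The same holds for the distance from $v_1$ to either endpoint of $J_\Delta(p)$.*

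*Proof.* By symmetry it suffices to treat the left endpoint of $I_\Delta(v)$. Put $d(v,p)=p_3-\alpha(v)$, $\beta=2\delta$ and $W=W_\beta$.

Call a parallelogram $\Pi\subset W(v)$ *thick for $v$* if

- it has two vertical sides and base $[\tau-r/2,\tau+r/2]$, where $r\ge\varepsilon^2$ and $\operatorname{dist}(\tau,\partial I_\beta(v))\le9r$;
- $32\Pi$ contains the part of $W(v)$ above this base.

For each $v$ there is a list of at most $CL$ parallelograms such that every thick $\Pi$ satisfies

$$\Pi_0\subset\Pi,\qquad32\Pi\subset C\Pi_0 \tag{4.5}$$

for some $\Pi_0$ in the list. Indeed, the base of $\Pi$ contains a dyadic interval of length in $(r/4,r/2]$, and only $CL$ such intervals can occur. Above this interval, $\Pi$ fills at least $1/32$ of the area of $W(v)$. Normalize that part of $W(v)$ affinely to lie between discs of radii $1$ and $2$. Then $\Pi$ contains one of boundedly many squares of a fixed grid, and this square serves as $\Pi_0$.

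Let $A$ be a further parameter. Call a near pair $(v,p)$ *movable* if there are a parallelogram $\Pi$, thick for $v$ and with $\bar p\in32\Pi$, a closed interval $T$ with endpoint $v_1$ (possibly degenerate), and a point $v^\circ$, such that:

(i) each $t\in T$ is the first coordinate of some $u$ with $\Pi\subset W(u)$ and $s(u,p)\le\delta$;

(ii) for all $p'$, $\;s(v^\circ,p')\le A\sup\{s(u,p'):\Pi\subset W(u),\ u_1\in T\}$;

(iii) $\alpha(v^\circ)\ge p_3-d(v,p)/4$.

This is a definable condition, and its formula does not depend on the values of $A$ and $\Delta$. Consider the sets

$$\begin{aligned}R_1(p)&=\{d(v,p):(v,p)\text{ is near and not movable}\},\\R_2(v)&=\{d(v,p):(v,p)\text{ is movable}\}.\end{aligned}$$

Each is a union of at most $C$ intervals in $[\varepsilon/4,\varepsilon^{-3}]$. We show that the ratio of the endpoints of each interval is bounded. The right endpoints are then the required functions.

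Suppose that one of the ratios exceeds a large constant. Below we select a definable curve parametrized by $\varrho$ in that interval. We can then find $\varrho_*$ such that $[\varrho_*/8,4\varrho_*]$ lies in the interval and avoids the set $\Sigma$ of the curve. Proposition 6, or its symmetric version, applies to $H_0=[\varrho_*/4,2\varrho_*]$.

CASE 1. The interval lies in $R_1(p)$. Select $v(\varrho)$ such that $(v(\varrho),p)$ is near and not movable, with $d(v(\varrho),p)=\varrho$.

For each of these pairs, let $\rho$ and $r$ be the largest powers of two not exceeding a quarter of $\operatorname{dist}(v_1,\partial J_\beta(p))$ and $\operatorname{dist}(p_3,\partial I_\beta(v))$, respectively. Put $t=\rho\lfloor v_1/\rho\rfloor$ and $\tau=r\lfloor p_3/r\rfloor$. Then (4.2) holds.

As $p$ is fixed, there are at most $CL$ possibilities for each of $(t,\rho)$, $(\tau,r)$ and $\mu$. By (4.3), these leave at most $C$ profiles. Each possibility occurs on a union of at most $C$ intervals of $\varrho$. Hence there is a closed interval $H\subset[\varrho_*,2\varrho_*]$, of length at least $c\varrho_*/L^3$, on which $(\tau,r)$ and the profile are constant and $v_1(\varrho)$ is continuous and monotone.

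Let $\varrho_0$ be an endpoint of $H$. Take

$$\Pi=\Pi(v(\varrho_0)),\qquad T=v_1(H),\qquad v^\circ=v(\varrho_0/4).$$

By (4.1), $\Pi$ is thick for $v(\varrho_0)$, $\bar p\in32\Pi$, and (i) holds. Condition (iii) holds with equality. Proposition 6 gives (ii) with $A=L^{C_2}$, for an integer $C_2$ depending only on the formulas. Fix this value of $A$. Then $(v(\varrho_0),p)$ is movable, a contradiction.

CASE 2. The interval lies in $R_2(v)$. Select $p(\varrho)$ such that $(v,p(\varrho))$ is movable and $d(v,p(\varrho))=\varrho$, together with witnesses $\Pi_\varrho,T_\varrho,v^\circ_\varrho$.

There is a closed interval $H\subset[\varrho_*,2\varrho_*]$, of length at least $c\varrho_*/L$, with two properties. First, (4.5) holds for all $\Pi_\varrho$, $\varrho\in H$, with the same $\Pi_0$. Second, the other endpoint of $T_\varrho$ is monotone on $H$ and stays on one side of $v_1$. These intervals $T_\varrho$ are therefore nested. Let $T_{\varrho_0}$ be the smallest, and put $v^\circ=v^\circ_{\varrho_0}$.

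Let $\varrho\in H$, and let $u$ satisfy $\Pi_{\varrho_0}\subset W(u)$ and $u_1\in T_{\varrho_0}$. By (i) there is $u'$ with $u_1'=u_1$, $\Pi_\varrho\subset W(u')$ and $s(u',p(\varrho))\le\delta$. Proposition 4, applied to $\Pi_0$, gives $s(u,p(\varrho))\le C\delta$. By (ii), $s(v^\circ,p(\varrho))\le CA\delta$ on $H$. Proposition 6 now yields

$$s(v^\circ,p(\varrho_0/2))\le L^CA\delta\le\Delta,$$

provided that $C_1$ is large enough. Hence $\alpha(v^\circ)\le p_3(\varrho_0/2)=\alpha(v)+\varrho_0/2$. But (iii) says that $\alpha(v^\circ)\ge\alpha(v)+3\varrho_0/4$, a contradiction. □

## 5. The Subdivision Algorithm

Let $\delta$ and $\Delta$ be as in Proposition 7. Profiles are now taken with $\beta=\Delta$. To *record* a quantity depending on one of $v,p$ means to make a step whose other function is constant. We use a scale step to record a scale and a position step to record a bounded integer. Steps that are skipped or undefined use constant functions.

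ALGORITHM 1.

*Step 1 (distances).* Treat in turn the four distances of Proposition 7, each of the form $|g(v)-h(p)|$. Record the scales of its candidates. For a near pair, the distance is within a constant factor $C_0$ of a recorded scale. Go through these scales $\mu$ in decreasing order, making the position step $(10C_0g/\mu,\ 10C_0h/\mu)$. Stop when the two integers differ by some $k\ge5$, and take $(k-1)\mu/(10C_0)$ as the *estimate* of the distance.

*Step 2 (intervals).* Let $\rho$ be a quarter of the smaller estimate for the endpoints of $J_\Delta(p)$, and let $\alpha(p)$ be the corresponding endpoint. Make the position step $(v_1/\rho,\ \alpha(p)/\rho)$ and put $t=\rho\lfloor v_1/\rho\rfloor$. Obtain $r$ and $\tau$ symmetrically.

*Step 3 (profile).* Record the scale $\mu$ of the profile of $v$ at $(\tau,r)$. With $\sigma=\sigma(p,t,\Delta)$, make the position steps

$$\big(16\nu/\mu,\ 16(p_2+\sigma(\tau-p_3))/\mu\big),\qquad\big(8\kappa r/\mu,\ 8\sigma r/\mu\big).$$

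*Step 4 (curve).* Let $V_0$ and $P_0$ be the two projections of the set of near pairs in the current rectangle. Record whether $v\in V_0$ and whether $p\in P_0$. On the range $T_0$ of $v_1$ over $V_0$, select a curve $\gamma:T_0\to V_0$ with $\gamma_1(\xi)=\xi$. Let $\Sigma$ be its set from Proposition 6.

Record the index of a point $\xi_0\in\Sigma$ nearest to $v_1$, the scale $\mu'$ of $\max\{|v_1-\xi_0|,\varepsilon^{10}\}$, and $\lfloor20(v_1-\xi_0)/\mu'\rfloor$. This confines $v_1$ to an interval $H$ of length $\mu'/20$.

*Step 5 (shrinking).* Put $N_p=\{\xi\in T_0:s(\gamma(\xi),p)\le33\Delta\}$, and let $N$ be a uniform bound on its number of components. Repeat the following round $N$ times.

Record the scale $\mu''$ of $\max\{\operatorname{diam}(N_p\cap H),\varepsilon^{10}\}$. Make the position step $(2v_1/\mu'',\ 2\inf(N_p\cap H)/\mu'')$. Intersect $H$ with the interval of length $\mu''/2$ to which this confines $v_1$.

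Finally, record whether $N_p$ meets $H$.

PROPOSITION 8. *Algorithm 1 is a subdivision of level $\delta$.*

*Proof.* The number of steps is bounded, and all choices are definable in terms of the current label. By the bounds at the beginning of Section 4, a cut-off with a large exponent does not affect near pairs. It does not affect the quantities of Steps 4 and 5 on $V_0\times P_0$ either.

We verify (S1) by following a near pair. In Step 1, the search stops at the latest at the correct candidate. Until then $|g-h|\le C_0\mu$, so (S1) holds. On stopping, the distance lies between the estimate and $3/2$ times the estimate. This gives (S1) in Step 2, and also (4.2). In Step 3, (S1) follows from (4.3). Step 4 records only scales and bounded integers.

All points of $V_0$ have the same profile at $(\tau,r)$. By (4.1), one parallelogram $\Pi$ lies in $W_\Delta(v)$ for all $v\in V_0$, and $\bar p\in32\Pi$ for all $p\in P_0$. Proposition 4 gives

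$$|s(v,p)-s(\gamma(v_1),p)|\le32\Delta\qquad\text{on }V_0\times P_0. \tag{5.1}$$

For a near pair we therefore have $v_1\in N_p\cap H$ throughout Step 5. This proves (S1) there.

To prove (S2), take any $(v,p)$ in a final rectangle that contains a near pair. Then $(v,p)\in V_0\times P_0$, and the final interval $H$ contains $v_1$ and a point of $N_p$. If $|H|\le\varepsilon^{10}$, the second part of Proposition 4 gives $s(v,p)\le C\Delta$.

Otherwise all the scales $\mu',\mu''$ exceed $\varepsilon^{10}$. The interval produced by Step 4 then has distance at least $19$ times its length from $\Sigma$, and so it lies in $T_0$. Since $N_p\cap H$ is nonempty at the end, its number of components stayed the same in some round.

Let $\lambda$ be the diameter of $N_p\cap H$ before that round. The new interval has length at most $\lambda/2$ and meets both the first and the last component. Hence one of these components has length at least $\lambda/4$. Together with the new interval, it spans an interval of length at most $2\lambda$. By Proposition 6, $s(\gamma(\xi),p)\le C\Delta$ on the new interval, and in particular at $\xi=v_1$. Now (5.1) gives $s(v,p)\le C\Delta\le L^C\delta$. □

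Propositions 8, 3 and 1 together prove Theorem 1.

## 6. Problems with Five or More Factors

The following example shows that Theorem 1 cannot be extended. The proof is a discrepancy argument for points and lines, in the spirit of Hatami *et al.* (2020).

EXAMPLE. Let $X\subset\mathbb R^5$ be given by

$$\begin{pmatrix}1&x_1&x_2\\x_1&x_3&x_4\\x_2&x_4&x_5\end{pmatrix}\text{ is positive semidefinite},\qquad x_3\le1,\quad x_5\le9 .$$

Put $f_i(x)=x_i+4$ for $i\le4$, and $f_5(x)=x_5-2(x_1+x_2+x_3+x_4)+17$. All five factors are at least $1$ on $X$.

*Proof of Theorem 2.* It suffices to treat this example, since constant factors can be added. For $u\in[0,1]\times[0,3]$, the point $x(u)=(u_1,u_2,u_1^2,u_1u_2,u_2^2)$ lies in $X$. For $z\in[0,1]^2$, the affine function

$$l_z(x)=x_5-2z_1x_4+z_1^2x_3-2z_2x_2+2z_1z_2x_1+z_2^2$$

is nonnegative on $X$. Expressed in $y=f(x)$, it has bounded coefficients and is nondecreasing in each $y_i$. Thus $l_z+C\varepsilon\ge0$ is valid for every linear model of accuracy $\varepsilon$. If the model has size $N$, Farkas' lemma gives

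$$(u_2-z_1u_1-z_2)^2+C\varepsilon=\sum_{i=0}^Ng_i(u)h_i(z),\qquad g_i,h_i\ge0. \tag{6.1}$$

Here $g_0=1$, and the other $g_i$ are the slacks at a lift of $f(x(u))$. All these functions can be chosen semialgebraic, hence measurable.

For $0\le t\le1$, let $E_t$ denote the average over $(u_1,z_1,z_2)\in[0,1]^3$ with $u_2=z_1u_1+z_2+t$. Let $g(u),h(z)$ be measurable complex functions of modulus at most one, extended by zero. Denote their Fourier transforms in the second variable by $\tilde g,\tilde h$. Then

$$E_t[gh]=\frac1{2\pi}\int e^{\mathrm i\lambda t}\iint e^{\mathrm i\lambda z_1u_1}\,\tilde g(u_1,\lambda)\,\tilde h(z_1,-\lambda)\,du_1\,dz_1\,d\lambda .$$

By Plancherel's theorem, the inner integral has modulus at most $(2\pi/|\lambda|)^{1/2}\|\tilde g(\cdot,\lambda)\|_2\|\tilde h(\cdot,-\lambda)\|_2$. Since $|e^{\mathrm i\lambda t}-1|\le(2|\lambda|t)^{1/2}$, the Cauchy–Schwarz inequality yields

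$$|E_t[gh]-E_0[gh]|\le C\sqrt t. \tag{6.2}$$

Take $t=\sqrt\varepsilon$. On the supports of $E_t$ and $E_0$, each product $g_ih_i$ is at most $\eta=(C+1)\varepsilon$, with $C$ as in (6.1). For $0\le w\le1$, with the convention $0^{\mathrm i\xi}=0$, we have

$$w=\int_{-\infty}^{\infty}\frac{w^{\mathrm i\xi}}{\pi(1+\xi^2)}\,d\xi .$$

Taking $w=g_ih_i/\eta$ expresses this function, on both supports, as an average of products to which (6.2) applies. Hence $|E_t[g_ih_i]-E_0[g_ih_i]|\le C\varepsilon^{5/4}$. Applying $E_t-E_0$ to (6.1) gives $\varepsilon\le C(N+1)\varepsilon^{5/4}$. □

Finally, the two theorems can be stated without reference to multiplicative programming.

COROLLARY. *The following holds if and only if $q\le4$. For every nonempty compact convex semialgebraic set $K\subset\mathbb R^q$ there is a constant $C$ such that, for all $0<\varepsilon\le1/4$, some projection of a polyhedron with at most $(\log_21/\varepsilon)^C$ facets contains $K$ and lies within distance $\varepsilon$ of $K$.*

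*Proof.* Let $q\le4$, and let $O$ be one of the $2^q$ orthants. After reflections and a translation, $K+O$ is the set $D$ of a problem $(MP)$ whose factors are the coordinates. Theorem 1 gives a projected polyhedron between $K+O$ and $K'+O$, where $K'=K+[-C\varepsilon,C\varepsilon]^q$. The intersection of these $2^q$ sets contains $K$. It lies in $\bigcap_O(K'+O)$, which equals $K'$ by the separation theorem. Rescaling $\varepsilon$ gives the claim.

For $q\ge5$, take $K=f(X)$ from Theorem 2. Adding $\mathbb R^q_+$ to an approximation of $K$ gives a linear model of accuracy $C\varepsilon$ with $q$ more inequalities. So the approximation cannot have polylogarithmic size. □
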